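# Weighted Toeplitz Least Squares Problems with a Fixed Blur Can Be as Hard as Dense Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regularized weighted Toeplitz least squares problems from two-dimensional image restoration. Given $\varepsilon>0$ and $a\ge1$, we construct one positive, symmetric, separable blur of finite support with the following property. Solving a dense system of order $m$ and condition number at most $m^a$, to relative accuracy $m^{-a}$, reduces to a single restoration problem with $n=O(m^{2+\varepsilon})$ pixels. The dense matrix enters only through the weights, which take two values. Their ratio, the regularization parameter, and the required accuracy are inverse polynomials in $n$, and the symbol of the blur has zeros of high multiplicity. Hence the exponent of nested dissection cannot be lowered uniformly over all blurs unless polynomially conditioned dense systems can be solved faster than matrices can be multiplied. For the same blurs we prove unconditionally that robust positive definite preconditioners for a Schur complement on $O(\sqrt n)$ pixels cannot be described in $n^{1-\varepsilon}$ bits.

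**Key words.** weighted least squares, Toeplitz matrix, preconditioning, nested dissection, Schur complement, lower bounds, image restoration

**AMS subject classifications.** 65F08, 65F22, 15B05, 68Q17

## 1. Introduction.

Restoring a blurred image whose pixels are not equally reliable leads to the problem

$$\min_x\ \|D(Kx-f)\|_2^2+\mu\|x\|_2^2. \tag{1.1}$$

The image has $n=N^2$ pixels, $K$ is the two-level Toeplitz matrix of a point spread function (PSF), $D$ is a positive diagonal matrix, and $\mu>0$. With $y=D^2(f-Kx)$, the optimality conditions are

$$\begin{bmatrix}D^{-2}&K\\K^T&-\mu I\end{bmatrix}\begin{bmatrix}y\\x\end{bmatrix}=\begin{bmatrix}f\\0\end{bmatrix}.$$

Eliminating $x$ gives

$$Gy=\mu f,\qquad G=\mu D^{-2}+KK^T,\qquad x=\mu^{-1}K^Ty. \tag{1.2}$$

For $D=I$ and suitable boundary conditions, fast transforms solve (1.1) in $O(n\log n)$ operations [14]. Much work has aimed at comparable efficiency for strongly varying weights. It includes circulant-based preconditioners [7, 10] and banded approximate inverses [12]. Benzi and Ng [5] applied constraint and Hermitian/skew-Hermitian splitting preconditioners to the augmented system; see also [15]. Their eigenvalue bounds depend on the weights, and their iteration counts are large when both $K$ and $D$ are ill conditioned. The question behind this work is whether some inexpensive preconditioner is effective for every blur and all weights.

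Direct methods provide a benchmark. For a fixed PSF of finite support, nested dissection solves (1.1) in $O(n^{3/2})$ operations [8]. With fast matrix multiplication the count becomes $n^{\omega/2+o(1)}$, where $\omega$ is the matrix multiplication exponent [13]. These bounds use only the sparsity pattern, so one would expect the Toeplitz structure to allow an improvement.

The negative results known to us do not decide the question. Those of [9] concern elimination orderings, and those of [16] concern circulant-like preconditioners. Closest to our approach are the reductions of Kyng and Zhang [11] from general sparse systems to truss and total variation systems, and that of Augenstein [4] to three-dimensional Maxwell equations. The former choose the couplings between unknowns, and the latter uses resonances of an indefinite operator. In (1.2) the couplings are fixed, and one can only add a positive diagonal to a positive semidefinite matrix.

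We show that this freedom suffices to encode a dense matrix of order almost $\sqrt n$. Our blurs are independent of $n$, positive, symmetric, and separable. The weights lie in $\{1,\mu\}$, where $\mu$ is inverse polynomial in $n$, and the solution is required to relative accuracy $\mu$. There are two consequences.

First, suppose that for every fixed blur such problems can be solved in $O(n^\theta)$ operations, with one exponent $\theta\ge1$. Then polynomially conditioned dense systems of order $m$ can be solved to inverse polynomial accuracy in $O(m^{2\theta+\varepsilon})$ operations, for every $\varepsilon>0$ (Corollary 5.3). A universally effective preconditioner of nearly linear cost would thus give a nearly quadratic dense solver. Any $\theta<\omega/2$ would give a dense solver faster than matrix multiplication, whose existence is listed as open in [2, Problem 2.8], even for Gaussian matrices.

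Second, nested dissection is commonly accelerated by compressing the Schur complements on separators [18]. For our blurs, and with no complexity assumption, every encoding of positive definite preconditioners for such a Schur complement needs more than $n^{1-\varepsilon}$ bits for some weights. This remains true if a prescribed polynomial condition number and $n^{1/2-\varepsilon}$ outlying eigenvalues are tolerated (Theorem 6.1).

These are worst-case asymptotic results. The blur depends on $\varepsilon$ and on the prescribed polynomial bounds, and the constants are very large. The proof uses both $\mu>0$ and zeros of high multiplicity in the symbol. We claim nothing for unregularized problems or for symbols with only simple zeros.

The construction has a mechanical interpretation. The heavily weighted pixels lie on horizontal and vertical segments, and on these $\|K^Tu\|^2$ acts as the bending energy of a system of beams. A lightly weighted pixel at a crossing pins the beams together. For each row of the dense matrix we build linkages that absorb almost every deformation at negligible cost but resist a violation of that equation. Linkages with higher-order energies are familiar in mechanics [1]; here they must all be made from one convolution operator.

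Section 2 defines the blur and the weights. Sections 3 and 4 bound the energy from below and above. Section 5 contains the reduction, section 6 treats Schur complements, and section 7 concludes.

## 2. The blur and the weights.

Fix $0<\varepsilon<1/2$ and $a\ge1$. Choose an integer $L>10/\varepsilon$ and a multiple $J$ of $L+4$ such that

$$J>(a+6)(L+5). \tag{2.1}$$

Set

$$r=4J,\qquad H=r\,(L+4)!,\qquad M_j=\frac{H}{j+3}\quad(0\le j\le L),\qquad M_*=\frac{H-3r}{L+4}.$$

We call the indices $j\in\{0,\dots,L,*\}$ *channels*, and those other than $*$ *levels*. All the $M_j$ are integers not smaller than $r$. Choose distinct primes $p_j>r$, one for each channel, and let

$$\psi(X)=(1-X)^B\prod_j(1-X^{p_j})^{M_j}.$$

Here $B\ge\max_jp_j$ is any integer for which $\deg\psi$ is even. The PSF is the centered coefficient array of

$$\psi(-X_1)\,\psi(-X_2)\,/\,\psi(-1)^2. \tag{2.2}$$

Since the primes are odd, this blur is a composition of two-pixel averages. It is symmetric, separable, positive on its square support, and has sum one.

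Fix a prime $Q>\deg\psi$ and put $\Pi=Q\prod_jp_j$. The constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on the quantities chosen so far. Unmarked norms are Euclidean.

Let $\rho$ be a sufficiently large power of two and let $m=\rho^L$. The input is a matrix $A\in\{0,1\}^{m\times m}$ and a vector $b\in\mathbb R^m$. We write $[s]$ for the element of $\{1,\dots,m\}$ congruent to $s$ modulo $m$. Define the lengths

$$\ell_j=Qp_j\rho^j,\qquad T_j=\rho^3\ell_j\qquad(0\le j\le L),$$

$$E=\Pi(M_*+2J+2)m,\qquad E_*=E+\Pi\rho^4M_*m,\qquad T_*=\rho E_*.$$

The multiplicities were chosen so that, with $F=\rho^{H-12J}$,

$$T_j^{M_j}\asymp\rho^H,\qquad \ell_j^{\,r}T_j^{M_j-r}\asymp F\quad(0\le j\le L),\qquad E_*^{M_*}\asymp F. \tag{2.3}$$

The pixels are the integer points $w=(w_1,w_2)$ of $[-2T_*,2T_*]^2$, so $N\asymp\rho^{L+5}$. We define $K$ with zero boundary conditions. Only its interior rows and the bound $\|K\|\le1$ will be used, so the reduction also holds for periodic and reflective conditions.

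*Ports and spines.* Let

$$\xi_0=Qp_0+\Pi M_*m,\qquad \xi_\nu=Qp_0p_*+\Pi(M_*m+\nu)\quad(1\le\nu\le(2J+1)m).$$

For $\nu\ge1$, *port* $\nu$ is the set $\{(\xi_\nu,\eta):\eta\in p_*\mathbb Z,\ |\eta|\le T_*\}$. The ports are the *beams* of channel $*$. Sums over $\nu$ always range over the ports.

For $1\le s\le M_*m$, *spine* $s$ is the diagonal segment

$$w_s(t)=(t+s\Pi,\ t+s\Pi+s\Pi\rho^4),\qquad 0\le t\le E.$$

It crosses column $\xi_\nu$ at $t=\xi_\nu-s\Pi$, in the pixel $(\xi_\nu,\xi_\nu+s\Pi\rho^4)$. Port $\nu$ represents unknown $[\nu]$, and spine $s$ represents equation $[s]$.

*Sites, beams, and pins.* A *site* of level $j$ is a multiple of $\ell_j$ in $[0,E]$. A site may have several levels. A site $t$ is *active* on spine $s$ if both of the following hold:

1. For every level $j$, if $p_j\mid t$ then $\ell_j\mid t$.
2. If $p_*\mid t$, then $t=\xi_\nu-s\Pi$ for some port $\nu$ with $A_{[s][\nu]}=1$.

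Thus $\xi_0-s\Pi$ is always active. For a port $\nu$, the site $\xi_\nu-s\Pi$ is active exactly when $A_{[s][\nu]}=1$.

For each active site $t$ of spine $s$, each level $j$ of $t$, and each direction $e\in\{(1,0),(0,-1)\}$, we introduce the beam of level $j$

$$\beta=\{w_s(t)+\eta e:\ \eta\in p_j\mathbb Z,\ |\eta|\le T_j\}.$$

Its points with $\eta=d\ell_j$, $0\le d\le r$, are its *pins*, and $d$ is their *offset*. These beams and pins are said to belong to spine $s$. We regard a function on any beam as a function of $\eta$, extended by zero. For large $\rho$, all beams lie in $[-T_*,T_*]^2$.

*The least squares problem.* Let $\mathcal O$ be the set of pixels that lie on some beam and are not pins. Put

$$\mu=\rho^{-2H},\qquad D_{ww}=\begin{cases}1,&w\in\mathcal O,\\ \mu,&w\notin\mathcal O.\end{cases}$$

Let $f$ equal $b_{[s]}$ at the pin $w_s(\xi_0-s\Pi)$, for each $s$, and zero elsewhere. The answer will be read off by the map

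$$(Ru)_i=\sum_{\nu:\,[\nu]=i}u(\xi_\nu,\xi_\nu),\qquad 1\le i\le m.$$

We must check that there are no unintended incidences. Every beam of channel $j$ lies in $p_j\mathbb Z^2$. Consider a pin of spine $s$, level $i$, and offset $d$ that lies in this lattice. If $d\ge1$, the difference of its coordinates shows that $p_j\mid d\ell_i$, so $i=j$. If $d=0$, its site is divisible by $p_j$. By the definition of an active site, it is then a level-$j$ pin of spine $s$ or, for $j=*$, a crossing with $A_{[s][\nu]}=1$.

It remains to compare objects of the same level $j$. On spine $s$, the columns of the vertical beams and of the pins are congruent to $s\Pi$ modulo $\rho^j$. The rows of the horizontal beams and of the pins are congruent to $s\Pi(1+\rho^4)$. Both multipliers of $s$ are odd. Hence, if a beam of spine $s$ is collinear with a beam or pin of spine $s'\ne s$, then $|s-s'|\ge\rho^j$. On a beam of spine $s$, the quantity $w_2-w_1$ is within $T_j$ of $s\Pi\rho^4$. The two objects are therefore at distance at least $\Pi\rho^{j+4}-2T_j\ge\rho$. Within one spine, different level-$j$ beams lie on different lines, and the level-$j$ pins on the line of such a beam are its own.

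The pixel $(\xi_\nu,\xi_\nu)$ lies in $p_j\mathbb Z^2$ only for $j\in\{0,*\}$, and beams of level $0$ have $w_2-w_1>0$. Finally, a site $i\ell_j$ can be inactive only if $i$ is divisible by the prime of another channel. These observations prove the following lemma.

**Lemma 2.1.**

*(a) A beam of level $j$ contains no pins other than its own. The pins on port $\nu$ are exactly the pixels $(\xi_\nu,\xi_\nu+s\Pi\rho^4)$ with $A_{[s][\nu]}=1$.*

*(b) Each pin belongs to only one spine, and it has the same offset on all beams of that spine passing through it.*

*(c) Distinct collinear beams of the same channel are at distance at least $\rho$.*

*(d) For each port $\nu$, the pixel $(\xi_\nu,\xi_\nu)$ is in $\mathcal O$ and lies on no other beam.*

*(e) Among any $r$ consecutive sites of one level, at most $L+1$ are inactive.*

By (1.2), the vector $u=\mu^{-2}y$ solves $Gu=\mu^{-1}f$. Since $f$ vanishes on $\mathcal O$, this vector minimizes the *energy*

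$$\mathcal E(u)=\|K^Tu\|^2+\mu\sum_{w\in\mathcal O}u(w)^2+\mu^{-1}\sum_{w\notin\mathcal O}(u(w)-f(w))^2. \tag{2.4}$$

Call $u$ *admissible* if $u=f$ outside $\mathcal O$. An admissible vector is supported on the beams.

Let $X_1,X_2$ act as forward shifts on $\mathbb Z^2$, and put $\Psi=\psi(X_1)\psi(X_2)$ and $\check u(w)=(-1)^{w_1+w_2}u(w)$. For $u$ supported on the beams,

$$\|K^T\check u\|=\psi(-1)^{-2}\|\Psi u\|. \tag{2.5}$$

The pixels carrying $f$ and those read by $R$ have even coordinate sums. Thus $u\mapsto\check u$ preserves admissibility and $Ru$, and we may work with $\Psi$ in place of $K^T$.

We shall twice use an elementary fact. If $\Phi$ is a linear map on a finite-dimensional space, then

$$\operatorname{dist}(v,\ker\Phi)\le C_\Phi\|\Phi v\|. \tag{2.6}$$

Each time, it will be applied to a finite collection of maps independent of $\rho$.

## 3. A lower bound for the energy.

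The aim of this section is to show that small energy forces $ARu\approx b$. We first split an admissible vector into smooth functions on the individual beams. Write $\Delta_p=1-X^p$, where $X$ is the forward shift on $\mathbb Z$.

Suppose that $v:\mathbb Z\to\mathbb R$ vanishes at all integers coprime to $\Pi$ and satisfies $\psi(X)v=0$. The roots of $\psi$ are $1$ and the nontrivial $p_j$th roots of unity, the latter with multiplicity $M_j$. Therefore

$$v(t)=\sum_ht^h\Big(c_h+\sum_{j:\,M_j>h}g_{hj}(t\bmod p_j)\Big)$$

for some constants $c_h$ and functions $g_{hj}$. On each residue class coprime to $\Pi$ this is the zero polynomial, so every bracket vanishes there. By the Chinese remainder theorem, each $g_{hj}$ is constant on the nonzero residues. After these constants are absorbed into $c_h$, we get $c_h=0$. Hence

$$v=\sum_jq_j\,\mathbf 1_{p_j\mathbb Z},\qquad q_j\text{ a polynomial of degree less than }M_j. \tag{3.1}$$

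The same conclusion holds on an interval of $C_0=4\Pi\deg\psi$ integers. Indeed, a solution of the recurrence on the interval extends to $\mathbb Z$. On each residue class modulo $\Pi$ the extension is a polynomial of degree less than $\deg\psi$, so it inherits the vanishing condition.

Now keep the vanishing condition, but assume only $\|\psi(X)v\|_\infty\le\delta$. By (2.6), on every interval of $C_0$ integers, $v$ is within $O(\delta)$ of a function of the form (3.1).

For $t\in p_j\mathbb Z$, take the first $M_j$ integers that are at least $t$ and congruent to $p_j$ modulo $\Pi$. Let $v_j(t)$ be the value at $t$ of the polynomial of degree less than $M_j$ interpolating $v$ at these nodes. Put $v_j=0$ outside $p_j\mathbb Z$. The nodes are divisible by $p_j$ and by no other prime factor of $\Pi$. So on the first half of each such interval, $v_j=q_j\mathbf 1_{p_j\mathbb Z}+O(\delta)$. It follows that

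$$\Big\|v-\sum_jv_j\Big\|_\infty\lesssim\delta,\qquad \|\Delta_{p_j}^{M_j}v_j\|_\infty\lesssim\delta. \tag{3.2}$$

We pass to two dimensions. Let $u$ be admissible and put $\delta=\|\Psi u\|$. Every beam lies on a row or column whose index is divisible by $Q$. Thus $u$ vanishes wherever neither coordinate is divisible by $Q$.

For a row $w_2\in Q\mathbb Z$, define

$$v(t)=(\psi(X_2)u)(t,w_2).$$

Since $\psi(0)=1$ and $\deg\psi<Q$, we have $v(t)=u(t,w_2)$ when $Q\nmid t$. In particular, $v$ vanishes at the integers coprime to $\Pi$. Also $\psi(X)v=(\Psi u)(\cdot,w_2)$, so (3.2) applies.

At an interpolation node for $v_j$, the function $v$ vanishes unless the node lies on a horizontal beam of channel $j$. Hence $v_j=0$ at distance greater than $C_0$ from the channel-$j$ beams of this row. By Lemma 2.1(c), every point of $p_j\mathbb Z$ off these beams is within bounded distance of $M_j$ consecutive zeros of $v_j$ in $p_j\mathbb Z$. The second bound in (3.2) then gives $v_j=O(\delta)$ at that point.

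Let $U_\beta$ be the restriction of $v_j$ to a channel-$j$ beam $\beta$ of this row, extended by zero. The preceding paragraph and (3.2) give

$$\|\Delta_{p_j}^{M_j}U_\beta\|_\infty\lesssim\delta. \tag{3.3}$$

Treat the columns $w_1\in Q\mathbb Z$ in the same way, starting from $v'(t)=(\psi(X_1)u)(w_1,t)$. For $w\in Q\mathbb Z^2$, the terms of $(\Psi u)(w)$ that shift both coordinates vanish. Thus $(\Psi u)(w)=v(w_1)+v'(w_2)-u(w)$, and consequently

$$u(w)=\sum_{\beta\ni w}U_\beta(w)+O(\delta),\qquad w\in Q\mathbb Z^2. \tag{3.4}$$

This covers all pins and all pixels read by $R$.

Fix a spine $s$. It has $O(m)$ beams and pins. Multiply (3.4) at each of its pins by $(-1)^d\binom rd$, where $d$ is the offset, and add. Since $u=f$ at the pins, Lemma 2.1(a) and (b) yield

$$b_{[s]}=\sum_\beta(\Delta_{\ell_j}^rU_\beta)(0)+\sum_\nu A_{[s][\nu]}\,U_\nu(\xi_\nu+s\Pi\rho^4)+O(m\delta). \tag{3.5}$$

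Here $\beta$ runs over the beams of spine $s$, $j$ is the level of $\beta$, and $U_\nu$ is the function on port $\nu$.

The function $U_\beta$ is supported in $[-T_j,T_j]$. Summing (3.3) $M_j-r$ times gives $\|\Delta_{p_j}^rU_\beta\|_\infty\lesssim T_j^{M_j-r}\delta$. The operator $\Delta_{\ell_j}$ is a sum of $\ell_j/p_j$ shifts of $\Delta_{p_j}$. By (2.3), each term of the first sum in (3.5) is therefore $O(F\delta)$, and

$$b_{[s]}=\sum_\nu A_{[s][\nu]}\,U_\nu(\xi_\nu+s\Pi\rho^4)+O(mF\delta). \tag{3.6}$$

By (3.3), (2.3), and the discrete Taylor formula, $U_\nu$ is within $O(F\delta)$ of a polynomial of degree less than $M_*$ on $[0,E_*]\cap p_*\mathbb Z$. For fixed $i$, consider the $M_*$ indices $s$ with $[s]=i$. Let $\alpha_s$ be the Lagrange weights that extrapolate from these indices to $s=0$. They are $O(1)$, sum to one, and do not depend on $\nu$. Using (3.4) and Lemma 2.1(d), we obtain

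$$\sum_{s:\,[s]=i}\alpha_sU_\nu(\xi_\nu+s\Pi\rho^4)=U_\nu(\xi_\nu)+O(F\delta)=u(\xi_\nu,\xi_\nu)+O(F\delta).$$

Combining the equations (3.6) with the weights $\alpha_s$ gives $b_i=(ARu)_i+O(mF\delta)$.

Finally, let $u$ be arbitrary, and let $u'$ equal $u$ on $\mathcal O$ and $f$ elsewhere. Then $u'$ is admissible, $Ru'=Ru$, and

$$\|K^Tu'\|\le\|K^Tu\|+\|u-u'\|\le2\,\mathcal E(u)^{1/2}.$$

Together with (2.5), this proves the lower bound.

**Proposition 3.1.** *Every $u\in\mathbb R^n$ satisfies $\|ARu-b\|_\infty\lesssim NF\,\mathcal E(u)^{1/2}$.*

## 4. An upper bound for the energy.

We now show that a solution of $Az=b$ can be represented with energy far below $F^{-2}$. The argument is by duality, and its main step is a rigidity property of the pins of one spine.

Fix a spine $s$ and a real function $\sigma$ on its pins. For each of its beams $\beta$, define the moments

$$(\Phi\sigma)_{\beta,h}=\sum_{d=0}^rd^h\,\sigma(\text{pin of }\beta\text{ with offset }d),\qquad 0\le h<3J,$$

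with $0^0=1$. We claim that small moments force $\sigma(w_s(t))$ to be close to a single polynomial in $t$.

Consider first a window of $r$ consecutive sites of level $j$. Suppose that all moments vanish on the level-$j$ beams of its active sites. Denote the pixel $w_s(0)+\ell_j(i,i')$ by $(i,i')$. The pins in question satisfy $0\le i-i'\le r$, and their offset is $d=i-i'$.

The vectors in $\mathbb R^{r+1}$ that annihilate all polynomials of degree less than $3J$ are exactly

$$\Big((-1)^d\binom rd q(d)\Big)_{d=0}^r,\qquad \deg q\le J.$$

Indeed, an $r$th difference annihilates polynomials of degree less than $r=4J$, and both spaces have dimension $J+1$. Write $\sigma=(-1)^d\binom rd\chi$. Then $\chi$ is a polynomial of degree at most $J$ along each beam under consideration.

Let $I'$ and $I$ be the active indices in the first and second halves of the window. By Lemma 2.1(e), each set has at least $2J-L-1\ge J+1$ elements. Every point of $I\times I'$ is a pin of both the vertical beam $i$ and the horizontal beam $i'$. On this product set, $\chi$ therefore agrees with a polynomial $q(i,i')$ of degree at most $J$ in each variable.

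On each horizontal beam $i'\in I'$ and each vertical beam $i\in I$, the functions $\chi$ and $q$ agree at $J+1$ or more pins, hence at all pins. So $\sigma(i,i)=q(i,i)$ for every active $i$ in the window. This is a polynomial in $i$ of degree at most $2J$.

For general $\sigma$, put $\delta=\|\Phi\sigma\|_\infty$. A window has only finitely many possible activity patterns. By (2.6), on the active sites of each window, $\sigma(w_s(t))$ is within $O(\delta)$ of a polynomial of degree at most $2J$.

Two windows that differ by a shift of one site share at least $2J+1$ active sites. By Lagrange interpolation, their polynomials differ by $O(\rho^{2J}\delta)$ at any point within $O(\rho)$ sites. Summing these differences gives the following statement.

> (S) On any stretch of at least $r$ and at most $O(\rho)$ consecutive sites of one level, the values $\sigma(w_s(t))$ at active sites are within $O(\rho^{2J+1}\delta)$ of one polynomial of degree at most $2J$.

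Level $L$ has at least $r$ and at most $O(1)$ sites. Let $q$ now denote the polynomial that (S) provides for this whole level. We show by downward induction on the level that

$$|\sigma(w_s(t))-q(t)|\lesssim\rho^{2J+1}\|\Phi\sigma\|_\infty\qquad\text{for every active site }t. \tag{4.1}$$

Let $t$ be active of level $j<L$, and put $\ell'=Qp_jp_{j+1}\rho^{j+1}$. Since $E/\ell'\ge p_*>r$, there are $r$ consecutive multiples of $\ell'$ in $[0,E]$ within distance $r\ell'$ of $t$. They are sites of both levels $j$ and $j+1$. At most $L$ of them are divisible by the prime of another channel, so at least $2J+1$ are active.

Apply (S) at level $j$ to a stretch containing these sites and $t$, and call the resulting polynomial $q'$. By the induction hypothesis, $q'-q=O(\rho^{2J+1}\delta)$ at the $2J+1$ active sites. These sites are $\ell'$-separated and within $r\ell'$ of $t$, so interpolation gives the same bound at $t$. The number of levels is fixed, and (4.1) follows.

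Now let $\gamma$ be a function on the pins of spine $s$, supported on those of offset zero. Assume that it annihilates all polynomials in $t$ of degree at most $2J$. By (4.1),

$$|\langle\gamma,\sigma\rangle|\lesssim\rho^{2J+1}\|\gamma\|_1\|\Phi\sigma\|_\infty\qquad\text{for every }\sigma.$$

The Hahn–Banach theorem gives coefficients $\theta_{\beta,h}$ such that

$$\gamma=\Phi^T\theta,\qquad\|\theta\|_1\lesssim\rho^{2J+1}\|\gamma\|_1. \tag{4.2}$$

To realize these coefficients as images, fix a smooth function $\phi$ supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. On a beam $\beta$ of level $j$ and on a port $\nu$, respectively, define

$$u_{\beta,h}(\eta)=(\eta/\ell_j)^h\phi(\eta/T_j),\qquad u_\nu(\eta)=\phi(\eta/T_*),$$

and extend by zero to all other pixels. By Lemma 2.1 and (4.2), the sum $\sum\theta_{\beta,h}u_{\beta,h}$ equals $\gamma$ on the pins of spine $s$ and vanishes on all other pins.

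The function $u_{\beta,h}$ is $\rho^{3h}$ times a fixed smooth function of $\eta/T_j$, and $h\le3J-1$. The operator $\Psi$ contains the factor $\Delta_{p_j}^{M_j}$ in the direction of the beam, and its other factors are bounded. Hence (2.3) and $M_*\ge J$ give

$$\begin{aligned}\|\Psi u_{\beta,h}\|&\lesssim N^{1/2}\rho^{9J-3-H}=N^{1/2}F^{-1}\rho^{-3J-3},\\ \|\Psi u_\nu\|&\lesssim N^{1/2}T_*^{-M_*}\lesssim N^{1/2}F^{-1}\rho^{-J}.\end{aligned} \tag{4.3}$$

Suppose that $Az=b$. For each $i$, let $\lambda_\nu$, $[\nu]=i$, be the Lagrange weights that extrapolate from the $2J+1$ nodes $\xi_\nu$ to $\xi_0$. They are $O(1)$ and sum to one. For each spine define

$$\gamma_s=b_{[s]}\mathbf 1_{w_s(\xi_0-s\Pi)}-\sum_\nu A_{[s][\nu]}\lambda_\nu z_{[\nu]}\mathbf 1_{w_s(\xi_\nu-s\Pi)}.$$

Its pairing with a polynomial $q$ of degree at most $2J$ is $(b-Az)_{[s]}\,q(\xi_0-s\Pi)=0$. Moreover, $\sum_s\|\gamma_s\|_1\lesssim m^2\|z\|_\infty$. Apply (4.2) to every $\gamma_s$ and put

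$$u=\sum_\nu\lambda_\nu z_{[\nu]}u_\nu+\sum_{\beta,h}\theta_{\beta,h}u_{\beta,h}.$$

At the pins the port contributions cancel, and what remains is $f$. Thus $u$ is admissible, and $Ru=z$ by Lemma 2.1(d). From (4.2) and (4.3),

$$\|\Psi u\|\lesssim N^3F^{-1}\rho^{-J}\|z\|_\infty,\qquad\|u\|\lesssim N^3\rho^{11J}\|z\|_\infty.$$

Since $\mu^{1/2}=F^{-1}\rho^{-12J}$, the vector $u^0=\check u$ gives the upper bound.

**Proposition 4.1.** *If $Az=b$, there is $u^0\in\mathbb R^n$ with $Ru^0=z$ and $\mathcal E(u^0)^{1/2}\lesssim N^3F^{-1}\rho^{-J}\|z\|_\infty$.*

## 5. Reduction from dense linear systems.

Let $Az=b$, let $x$ solve (1.1), and let $u^*=\mu^{-2}y$ be the minimizer of (2.4). Since $\mathcal E(u^*)\le\mathcal E(u^0)$, Propositions 3.1 and 4.1 give

$$\|ARu^*-b\|_\infty\lesssim N^4\rho^{-J}\|z\|_\infty.$$

On $\mathcal O$ we have $D=1$ and $f=0$, so $Ru^*=-\mu^{-2}RKx$. Furthermore, $x=\mu K^Tu^*$, so $\|x\|\le\mu\,\mathcal E(u^0)^{1/2}$.

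Suppose that $\|\tilde x-x\|\le\mu\|x\|$, and set

$$\tilde z=-\mu^{-2}RK\tilde x.$$

Then $\|\tilde z-Ru^*\|\lesssim\mathcal E(u^0)^{1/2}$, and hence $\|A\tilde z-b\|\lesssim N^5\rho^{-J}\|z\|$. By (2.1), this residual is at most $m^{-a}\|z\|$ for large $\rho$.

The beams contain $O(m^2\rho^5)$ pixels in total, counted with multiplicity. The instance can therefore be written down in $O(n)$ operations, where $n\asymp m^{2+10/L}$. A system of any other order can be padded with zeros to order $\rho^L$ at the cost of a constant factor. We have proved the following theorem.

**Theorem 5.1.** *For every $\varepsilon>0$ and $a\ge1$ there are a PSF of the form (2.2) and a constant $c$ with the following property. From $A\in\{0,1\}^{m\times m}$ and $b\in\mathbb R^m$ one can construct, in $O(n)$ operations, an instance of (1.1) with this PSF such that*

$$n=O(m^{2+\varepsilon}),\qquad n^{-c}\le\mu<1,\qquad D_{ww}\in\{1,\mu\}. \tag{5.1}$$

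*From any approximation to its solution with relative error at most $\mu$, one obtains in $O(m)$ operations a vector $\tilde z$ such that $\|A\tilde z-b\|\le m^{-a}\|z\|$ for every solution $z$ of $Az=b$.*

Real matrices are handled by binary expansion. Let $m$ be large, let $\kappa_2(A)\le m^a$, and scale the system so that $\max|A_{ii'}|=1/2$. Then $\|A^{-1}\|\le2m^a$. Truncating the entries to $k=\lceil(2a+2)\log_2m\rceil$ bits gives

$$A'=\sum_{h=1}^k2^{-h}(A_h^+-A_h^-),\qquad A_h^\pm\in\{0,1\}^{m\times m},\qquad\|A-A'\|\le m^{-2a-1}.$$

Thus $\|(A')^{-1}\|\le4m^a$, and $z'=(A')^{-1}b$ approximates $A^{-1}b$ with relative error at most $4m^{-a-1}$.

Introduce unknown vectors $z_h^+,z_h^-,z_h^\circ$ for $0\le h\le k$, and impose

$$z_h^++z_h^-=0,\qquad z_h^\circ+z_h^-=0\qquad(0\le h\le k),$$

$$z_h^++z_h^\circ+z_{h-1}^-=0\quad(1\le h\le k),\qquad\sum_{h=1}^k(A_h^+z_h^++A_h^-z_h^-)=b.$$

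This is a zero-one system of order $3(k+1)m$. It has the solution $z_h^+=z_h^\circ=-z_h^-=2^{-h}z'$, of norm at most $2\|z'\|$.

If an approximate solution has residual norm $\delta$, then $2\tilde z_h^+=\tilde z_{h-1}^++O(\delta)$. Therefore $\tilde z_h^\pm=\pm2^{-h}\tilde z_0^++O(\delta)$ and $\|A'\tilde z_0^+-b\|=O(km\delta)$. Theorem 5.1, with parameters $\varepsilon/2$ and $2a+3$, gives $\delta\le2m^{-2a-3}\|z'\|$. Then $\|\tilde z_0^+-z'\|=O(km^{-a-2})\|z'\|$, and we arrive at the main result.

**Theorem 5.2.** *For every $\varepsilon>0$ and $a\ge1$ there are a positive, symmetric, separable PSF of finite support and a constant $c$ such that the following holds for all large $m$. Given $A\in\mathbb R^{m\times m}$ with $\kappa_2(A)\le m^a$ and $b\in\mathbb R^m$, one can compute $A^{-1}b$ with relative error at most $m^{-a}$ by using*

- *$O(m^{2+\varepsilon})$ arithmetic operations and comparisons, and*
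- *one solution, with relative error at most $\mu$, of an instance of (1.1) that has this PSF and satisfies (5.1).*

Substituting a fast solver for the single call gives the consequence announced in the introduction.

**Corollary 5.3.** *Let $\theta\ge1$. Suppose that, for every positive, symmetric, separable PSF of finite support and every $c$, some algorithm solves (1.1) with relative error at most $\mu$ in $O(n^\theta)$ operations whenever $n^{-c}\le\mu<1$ and $D_{ww}\in\{1,\mu\}$. Then, for all $a\ge1$ and $\varepsilon>0$, dense systems of order $m$ and condition number at most $m^a$ can be solved with relative error at most $m^{-a}$ in $O(m^{2\theta+\varepsilon})$ operations.*

The algorithm and its constants may depend on the PSF and on $c$. Nested dissection satisfies the hypothesis for every $\theta>\omega/2$, and the corollary then returns the known exponent $\omega$ for dense systems. The reduction thus loses nothing in the exponent.

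## 6. Spectral properties of interface preconditioners.

Let $\Gamma=\{w:|w_1-w_2|\le\deg\psi\}$. This set of $O(\sqrt n)$ pixels separates the graph of $G$ into two halves, and it contains all pixels read by $R$. The Schur complement $S$ of $G$ on $\Gamma$ is given by

$$v^TSv=\min\{u^TGu:\ u|_\Gamma=v\}.$$

Call a symmetric positive definite matrix $P$ *acceptable* for $S$ if, for some $\lambda>0$, all but at most $n^{1/2-\varepsilon}$ eigenvalues of $P^{-1}S$ lie in $[\lambda,n^a\lambda]$. This is a much weaker requirement than spectral equivalence or clustering with few outliers.

We construct many weight matrices, no two of which share an acceptable preconditioner. Packing arguments of this kind are known for general quadratic forms and subspaces [3, 6]. Sections 3 and 4 allow us to carry one out with a fixed blur.

Put $m'=m/2$. For an absolute constant $C$, at least half of all $Z\in\{0,1\}^{m'\times m'}$ satisfy $\|Z-\frac12\mathbf 1\mathbf 1^T\|\le C\sqrt m$ [17, section 4.4]. By Hoeffding's inequality, a Hamming ball of radius $m'^2/4$ contains at most a fraction $e^{-m'^2/8}$ of all zero-one matrices. A greedy choice therefore gives a family $\mathcal Z$ of at least $\frac12e^{m'^2/8}$ matrices such that distinct members satisfy

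$$\|Z-Z'\|_F^2\ge m'^2/4,\qquad\|Z-Z'\|\le2C\sqrt m.$$

Each such difference has $q\gtrsim m$ singular values that are at least one. Since $m\gtrsim n^{1/2-\varepsilon/4}$, for large $\rho$ we have $q>2n^{1/2-\varepsilon}$ and $|\mathcal Z|\ge4^{n^{1-\varepsilon}}$.

For $Z\in\mathcal Z$, apply the construction of section 2 to

$$A_Z=\begin{bmatrix}Z&I\\0&0\end{bmatrix},\qquad b=0.$$

Let $G_Z$ and $S_Z$ be the resulting matrices. Here $f=0$, so the energy is $u^TG_Zu$.

Apply Proposition 4.1 to the null vectors $(e_i,-Ze_i)$ of $A_Z$, and extend linearly. This gives a linear map $\zeta\mapsto u(\zeta)$ on $\mathbb R^{m'}$ with $Ru(\zeta)=(\zeta,-Z\zeta)$. The map $\zeta\mapsto v=u(\zeta)|_\Gamma$ is therefore injective, and

$$(v^TS_Zv)^{1/2}\lesssim N^4F^{-1}\rho^{-J}\|\zeta\|.$$

Let $Z'\ne Z$. Every extension $u$ of $v$ satisfies $\|A_{Z'}Ru\|=\|(Z'-Z)\zeta\|$. Proposition 3.1 gives

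$$(v^TS_{Z'}v)^{1/2}\gtrsim N^{-2}F^{-1}\|(Z'-Z)\zeta\|.$$

Restrict $\zeta$ to the span of the leading $q$ right singular vectors of $Z'-Z$. The ratio of the two quadratic forms is then at least a constant times $\rho^{2J}N^{-12}$. By (2.1), for large $\rho$ we obtain a $q$-dimensional space $V$ with

$$v^TS_{Z'}v>n^a\,v^TS_Zv\qquad(0\ne v\in V). \tag{6.1}$$

Suppose that $P$ is acceptable for both $S_Z$ and $S_{Z'}$, with parameters $\lambda$ and $\lambda'$. By symmetry we may assume $\lambda'\le\lambda$. For each of the two pencils, the eigenvectors of the non-outlying eigenvalues span a space of codimension at most $n^{1/2-\varepsilon}$. Since $q>2n^{1/2-\varepsilon}$, some nonzero $v\in V$ lies in both spaces. For this vector,

$$v^TS_{Z'}v\le n^a\lambda'\,v^TPv\le n^a\lambda\,v^TPv\le n^a\,v^TS_Zv,$$

which contradicts (6.1). This proves our second theorem.

**Theorem 6.1.** *For every $0<\varepsilon<1/2$ and $a\ge1$ there are a PSF of the form (2.2) and a constant $c$ with the following property. For infinitely many $n$ there are $\mu\in[n^{-c},1)$ and at least $4^{n^{1-\varepsilon}}$ weight matrices with diagonal entries in $\{1,\mu\}$, such that no matrix is acceptable for the Schur complements of two of them. In particular, any fixed encoding of preconditioners by strings of at most $n^{1-\varepsilon}$ bits provides an acceptable preconditioner for only an exponentially small fraction of these weights.*

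The matrix $S$ has only $O(n)$ entries. For these problems, therefore, no sparse, low-rank, or hierarchical format can be much smaller than dense storage. The theorem concerns preconditioners determined by their stored description. It does not cover those that consult the weights again each time they are applied.

## 7. Conclusions and future work.

In the worst case, a fixed blur with two-valued weights makes (1.1) as hard as an unstructured system of order $n^{1/2-\varepsilon}$. Unless dense systems can be solved faster than matrices can be multiplied, a guarantee that improves the exponent of nested dissection must depend on the blur or restrict the weights, the regularization parameter, or the accuracy.

Two features of the examples cannot be removed entirely. If $\|D\|,\|K\|\le1$, the normal equations have condition number at most $1+1/\mu$, so hard instances need a polynomially small $\mu$. If the symbol of a symmetric blur is strictly positive, then $G$ is spectrally equivalent to the diagonal matrix $\mu D^{-2}+I$, uniformly in $n$, $D$, and $\mu$.

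The shape of the PSF alone does not distinguish easy cases from hard ones. As $B\to\infty$, the local limit theorem shows that the $\ell_1$ distance between (2.2) and a sampled Gaussian of variance $B/4$ tends to zero. That Gaussian has a strictly positive symbol.

The constants in our construction are far too large for numerical experiments. It would be useful to know the smallest multiplicity of zeros at which these effects appear. We also do not know whether they occur for the binomial blurs $(1+X_1)^M(1+X_2)^M$, since (2.3) relies on having several different multiplicities.
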